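# Lower semicontinuity of feasible sets relative to their domains: a proof without duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daniilidis, Goberna, López and Lucchetti proved that the feasible set mapping of linear inequality systems in $\mathbb R^n$, restricted to consistent systems, is lower semicontinuous under uniform perturbations of all the coefficients exactly at the systems that have a strong Slater point or a unique solution. We give a short self-contained proof for an arbitrary index set, using neither Farkas' lemma nor earlier stability results. We also obtain short proofs of their companion theorems on continuous and on finite systems, and we extend their left-hand side characterization from finite to bounded systems.

**Mathematics Subject Classification:** *Primary*: 49K40, 90C34; *Secondary*: 15A39.

**Key words:** Linear inequality systems, lower semicontinuity, strong Slater condition

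## 1 Introduction

Fix a nonempty set $T$, finite or not. A pair of functions $a:T\to\mathbb R^n$ and $b:T\to\mathbb R$ determines the system

$$\sigma=\{a_t'x\le b_t,\ t\in T\},$$

whose solution set is denoted by $\mathcal F(\sigma)$. The consistent systems form $\operatorname{dom}\mathcal F$, and $\mathcal F^R$ is the restriction of $\mathcal F$ to them. A point $x$ is a *strong Slater point* of $\sigma$ if $\sup_t(a_t'x-b_t)<0$. When such a point exists, $\sigma$ satisfies the *strong Slater condition* (SSC).

The central result of Daniilidis, Goberna, López and Lucchetti [3, Corollary 2.4] states that, for consistent $\sigma$,

$$\mathcal F^R\text{ is lower semicontinuous at }\sigma\iff \sigma\text{ satisfies SSC or }\mathcal F(\sigma)\text{ is a singleton.}$$

Our purpose is to prove this theorem, and its companions for perturbations of one side only, directly from the definitions.

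**Spaces of systems.** Let $\|\cdot\|$ be the Euclidean norm. The distance from $\sigma$ to $\tau=\{\tilde a_t'x\le\tilde b_t,\ t\in T\}$ is

$$d(\sigma,\tau)=\sup_{t\in T}\max\{\|a_t-\tilde a_t\|,\ |b_t-\tilde b_t|\}\in[0,+\infty].$$

It induces the topology of uniform convergence used in [3]. A system is *bounded* if $a$ and $b$ are bounded. It is *continuous* if $T$ is compact Hausdorff and $a,b$ are continuous, so finite systems are continuous.

As in [3], the parametric space $\Theta$ may consist of all systems, of the bounded ones, or of the continuous ones. Every result below holds for each of these choices. Fixing $a$ gives the subspace $\Theta_a$ of right-hand side perturbations, and fixing $b$ gives the subspace $\Theta_b$ of left-hand side perturbations. The restrictions of $\mathcal F$ to them are $\mathcal F_a$ and $\mathcal F_b$, and the further restrictions to consistent systems are $\mathcal F_a^R$ and $\mathcal F_b^R$.

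**Stability notions.** Any one of these mappings is called

- *lower semicontinuous* (lsc) at $\sigma$ if each open set meeting $\mathcal F(\sigma)$ also meets $\mathcal F(\tau)$ for all $\tau$ near $\sigma$;
- *lower hemicontinuous* (lhc) at $\sigma$ if its restriction to each line through $\sigma$ is lsc at $\sigma$;
- *dimensionally stable* at $\sigma$ if $\dim\mathcal F(\tau)$ is constant for $\tau$ near $\sigma$, where $\dim\emptyset=-1$.

In each case $\tau$ ranges over the systems on which the mapping is defined. Clearly lsc implies lhc, and all three properties pass to restrictions. The *trivial inequality* is $0_n'x\le0$. An *open ray* is a set $\{\lambda u:\lambda>0\}$ with $u\ne0_n$.

**The supremum function.** We attach to $\sigma$ the function

$$g_\sigma(x)=\sup_{t\in T}\,(a_t'x-b_t)\in\ ]-\infty,+\infty].$$

It is convex and lower semicontinuous, being a supremum of affine functions. We have $\mathcal F(\sigma)=\{g_\sigma\le0\}$, and SSC means that $g_\sigma$ takes a negative value. By the Cauchy–Schwarz inequality,

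$$g_\tau(x)\le g_\sigma(x)+d(\sigma,\tau)(1+\|x\|), \tag{1}$$

and the same holds with $\sigma$ and $\tau$ exchanged.

For an affine function $h(x)=v'x-w$, the *tilt* of $\sigma$ by $h$ is the system $\sigma+h=\{(a_t+v)'x\le b_t+w,\ t\in T\}$. Evidently

$$g_{\sigma+h}=g_\sigma+h. \tag{2}$$

Tilting preserves boundedness and continuity, and $\sigma+\varepsilon h\to\sigma$ along a line as $\varepsilon\searrow0$. This line lies in $\Theta_a$ when $h$ is constant, and in $\Theta_b$ when $h$ is linear.

**Earlier work.** Stability of the unrestricted mapping $\mathcal F$ was characterized in [6] and [5, Chapter 6]. For later developments, see [4] on left-hand side perturbations of continuous systems and [1] on Lipschitz moduli.

The proof in [3] of the theorem above works with the cone generated by the coefficients. It relies on four imported results:

- the extended Farkas lemma;
- the dual criterion for SSC;
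- the equivalence of SSC with lower semicontinuity of $\mathcal F$;
- the upper semicontinuity of $\mathcal F$ at systems with a nonempty bounded feasible set.

None of these is assumed here. The simplification comes from one observation: if a consistent system fails SSC, then $g_\sigma\ge0$ everywhere, so $\mathcal F(\sigma)$ is the set of minimizers of $g_\sigma$. A unique minimizer is stable, whereas a tilt separates two distinct ones.

The ingredients are not new. Supremum functions are a standard tool in this subject (see [2, 9]), and [8] studies linear perturbations of convex systems. The tilts that destroy stability are essentially those of [3], where their effect is computed by duality. Lemma 2.1 is the usual Slater argument. Lemma 2.2, a special case of [5, Corollary 6.2.1], is proved by the familiar argument for the stability of a unique minimizer of a convex function (cf. [10]).

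**Plan of the paper.** The main result is Theorem 2.4. Its proof uses only (1), (2) and the three short lemmas preceding it. The rest of Section 2 deals with the unrestricted mapping and with continuous systems. Sections 3 and 4 treat right-hand side and left-hand side perturbations, respectively. We do not revisit the results of [3] on openness and closedness of the domains or on locally Farkas–Minkowski systems. From now on, **the nominal system $\sigma$ is consistent**.

## 2 Perturbing both sides

The first two lemmas give the two sources of stability, and the third shows that there is no other.

**Lemma 2.1** (Strong Slater points). *Suppose that $\sigma$ satisfies SSC and that the open set $O$ meets $\mathcal F(\sigma)$. Then every $\tau$ near $\sigma$ has a strong Slater point in $O$.*

**Proof.** Take $\bar x\in\mathcal F(\sigma)\cap O$ and $\hat x$ with $g_\sigma(\hat x)<0$. For small $\lambda>0$, the point $x=(1-\lambda)\bar x+\lambda\hat x$ lies in $O$, and $g_\sigma(x)\le\lambda g_\sigma(\hat x)<0$ by convexity. By (1), $g_\tau(x)<0$ for $\tau$ near $\sigma$. $\square$

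**Lemma 2.2** (Unique solution). *Suppose that $\mathcal F(\sigma)=\{\bar x\}$, and let $B$ be a closed ball of positive radius centered at $\bar x$. Then $\mathcal F(\tau)\subset B$ for every $\tau$ near $\sigma$.*

**Proof.** The lower semicontinuous function $g_\sigma$ is positive on the compact boundary sphere $S$ of $B$, so $g_\sigma>2m$ on $S$ for some $m>0$. By (1), for $\tau$ near $\sigma$ we have $g_\tau>m$ on $S$ and $g_\tau(\bar x)\le m$. The convex set $\{g_\tau\le m\}$ thus contains $\bar x$ and misses $S$. Hence it lies in $B$, and so does its subset $\mathcal F(\tau)$. $\square$

**Lemma 2.3** (Tilting). *Suppose that SSC fails. Let $h$ be affine, with $h(x_0)>0\ge h(x_1)$ for some $x_0,x_1\in\mathcal F(\sigma)$. Then, for every $\varepsilon>0$, the set $\mathcal F(\sigma+\varepsilon h)$ is nonempty and misses the open neighborhood $\{h>0\}$ of $x_0$.*

**Proof.** We have $g_\sigma\ge0$ everywhere and $g_\sigma(x_1)=0$. So $g_{\sigma+\varepsilon h}=g_\sigma+\varepsilon h$ is nonpositive at $x_1$ and positive on $\{h>0\}$. $\square$

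**Theorem 2.4** (Main theorem; [3, Corollaries 2.3 and 2.4]). *The following are equivalent:*

*(i) $\mathcal F^R$ is lsc at $\sigma$;*

*(ii) $\mathcal F^R$ is lhc at $\sigma$;*

*(iii) $\sigma$ satisfies SSC or $\mathcal F(\sigma)$ is a singleton.*

**Proof.** Lemmas 2.1 and 2.2 give (iii)$\Rightarrow$(i), since the sets $\mathcal F^R(\tau)$ are nonempty. The implication (i)$\Rightarrow$(ii) is immediate. If (iii) fails, take distinct $x_0,x_1\in\mathcal F(\sigma)$. Lemma 2.3, with $h(x)=(x_0-x_1)'(x-x_1)$, shows that (ii) fails. $\square$

The same tools give the classical equivalences for the unrestricted mapping, recalled in [3, Theorem 1.6 and Corollary 1.7]. Together with Theorem 2.4, they also give [3, Proposition 2.2].

**Theorem 2.5** (The unrestricted mapping). *The following are equivalent:*

*(i) $\sigma$ satisfies SSC;*

*(ii) $\mathcal F$ is lsc at $\sigma$;*

*(iii) $\mathcal F$ is lhc at $\sigma$;*

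*(iv) $\sigma$ is interior to $\operatorname{dom}\mathcal F$ in $\Theta$;*

*(v) $\mathcal F$ is dimensionally stable at $\sigma$.*

**Proof.** Assume (i). Lemma 2.1 gives (ii)–(iv) and shows that SSC holds near $\sigma$. If $g_\sigma(\hat x)<0$ and $g_\sigma(x)<+\infty$, then by convexity the points of $[\hat x,x]$ close to $\hat x$ are feasible. Therefore

$$\text{SSC}\ \Longrightarrow\ \operatorname{aff}\mathcal F(\sigma)=\operatorname{aff}\{g_\sigma<+\infty\}. \tag{3}$$

By (1), the set $\{g_\tau<+\infty\}$ is the same for all $\tau$ at finite distance from $\sigma$. This proves (v).

Conversely, each of (ii)–(v) makes the constant tilt $\sigma+\varepsilon$ consistent for some $\varepsilon>0$. Any solution $x$ of that system satisfies $g_\sigma(x)\le-\varepsilon$. $\square$

For a bounded system $g_\sigma$ is finite everywhere, so (3) shows that *a bounded system satisfying SSC has a feasible set of dimension $n$.*

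**Theorem 2.6** (Continuous systems; [3, Theorem 2.9]). *Let $\sigma$ be continuous and free of trivial inequalities. The following are equivalent:*

*(i) $\mathcal F^R$ is dimensionally stable at $\sigma$;*

*(ii) $\sigma$ satisfies SSC;*

*(iii) $\dim\mathcal F(\sigma)=n$.*

*Furthermore, $\mathcal F^R$ is lsc at $\sigma$ exactly when $\dim\mathcal F(\sigma)\in\{0,n\}$.*

**Proof.** (ii)$\Rightarrow$(i) is part of Theorem 2.5.

(i)$\Rightarrow$(iii). For $\varepsilon>0$, the constant tilt $\sigma-\varepsilon$ is bounded and satisfies SSC. Its feasible set therefore has dimension $n$, and we let $\varepsilon\searrow0$.

(iii)$\Rightarrow$(ii). Take $\hat x$ interior to $\mathcal F(\sigma)$. If $a_t'\hat x=b_t$, the affine function $x\mapsto a_t'x-b_t$ has the local maximum $0$ at $\hat x$. It then vanishes identically, which is excluded. So $t\mapsto a_t'\hat x-b_t$ is continuous and negative on the compact set $T$, whence $g_\sigma(\hat x)<0$.

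The last assertion now follows from Theorem 2.4. $\square$

## 3 Perturbing the right-hand side only

We now work in $\Theta_a$. The first statement collects [3, Corollary 3.4, Proposition 3.5 and Theorem 3.7]. The Slater hypothesis in (c) is written in [3] in its equivalent dual form.

**Proposition 3.1** (Right-hand side counterparts).

*(a) Theorem 2.5 holds with $\mathcal F_a$ and $\Theta_a$ in place of $\mathcal F$ and $\Theta$.*

*(b) If $\sigma$ is continuous and free of trivial inequalities, conditions (i)–(iii) of Theorem 2.6 remain equivalent with $\mathcal F_a^R$ in place of $\mathcal F^R$. For such $\sigma$, the mapping $\mathcal F_a^R$ is lsc at $\sigma$ whenever $\dim\mathcal F(\sigma)\in\{0,n\}$.*

*(c) $\mathcal F_a^R$ is lsc at $\sigma$ if $\mathcal F(\sigma)$ is a singleton, or if the subsystem indexed by $\{t:a_t\ne0_n\}$ is empty or satisfies SSC.*

**Proof.** Stability properties pass to restrictions, and the only perturbations constructed in the proofs of Theorems 2.5 and 2.6 are constant tilts, which stay in $\Theta_a$. This gives (a) and (b).

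In (c), the singleton case is Lemma 2.2. Otherwise, note that deleting the inequalities with $a_t=0_n$ from a consistent system leaves its feasible set unchanged. If none remains, $\mathcal F_a^R$ is constant. If some remain, apply Lemma 2.1 to them. $\square$

For finite systems no further hypothesis is needed. This also follows from Hoffman's error bound [7]. The proof below is a local version of a standard argument for that bound.

**Proposition 3.2** (Finite systems; [3, Proposition 3.10]). *If $T$ is finite, $\mathcal F_a^R$ is lsc at every consistent $\sigma$.*

**Proof.** Fix $\bar x\in\mathcal F(\sigma)$ and put $I=\{t:a_t'\bar x=b_t\}$. Let $\tau=\{a_t'x\le\tilde b_t,\ t\in T\}$ have a solution $y$. The system

$$a_t'u\le\tilde b_t-b_t,\quad t\in I,$$

is solved by $y-\bar x$. Let $u$ be its solution of least norm, and let $J\subset I$ be the set of indices at which $u$ gives equality.

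Then $u$ belongs to $V_J=\operatorname{span}\{a_t:t\in J\}$. Otherwise, moving $u$ slightly toward its orthogonal projection on $V_J$ would give a shorter solution. In particular $u=0_n$ if $J=\emptyset$.

For $J\ne\emptyset$, the function $z\mapsto\max_{t\in J}|a_t'z|$ is a norm on $V_J$. As there are finitely many sets $J$, some constant $L$ depending only on $a$ satisfies

$$\|u\|\le L\max_{t\in J}|a_t'u|\le L\,d(\sigma,\tau).$$

The point $\bar x+u$ satisfies the constraints of $\tau$ indexed by $I$. The other constraints of $\sigma$ are strict at $\bar x$, so $\bar x+u\in\mathcal F(\tau)$ once $d(\sigma,\tau)$ is small. $\square$

## 4 Perturbing the left-hand side only

In $\Theta_b$ only linear tilts are available. This explains the special role of the origin and of the rays issuing from it.

**Theorem 4.1** (Left-hand side counterparts; [3, Theorems 4.2 and 4.10]). *Suppose that $0_n\notin\mathcal F(\sigma)$.*

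*(a) Theorem 2.5 holds with $\mathcal F_b$ and $\Theta_b$ in place of $\mathcal F$ and $\Theta$.*

*(b) If $\sigma$ is continuous and free of trivial inequalities, conditions (i)–(iii) of Theorem 2.6 remain equivalent with $\mathcal F_b^R$ in place of $\mathcal F^R$, and they imply that $\mathcal F_b^R$ is lsc at $\sigma$.*

**Proof.** (a) SSC implies the other conditions by restriction. Conversely, choose $s$ with $b_s<0$ and put $h(x)=-a_s'x$. Each of the other conditions provides a solution $x$ of $\sigma+\varepsilon h$ for some $\varepsilon\in\,]0,1[$. The constraint with index $s$ reads $(1-\varepsilon)a_s'x\le b_s<0$. Hence (2) gives $g_\sigma(x)\le\varepsilon a_s'x<0$.

(b) Take $\bar x\in\mathcal F(\sigma)$ and put $h(x)=-\bar x'x$. Since $h(\bar x)<0$, the tilt $\sigma+\varepsilon h$ satisfies SSC for every $\varepsilon>0$. Repeat the proof of Theorem 2.6 with this tilt in place of $\sigma-\varepsilon$. The last claim follows from Lemma 2.1. $\square$

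**Proposition 4.2** (A necessary condition). *Suppose that $\mathcal F_b^R$ is lhc at $\sigma$, that SSC fails, and that $\mathcal F(\sigma)\ne\{0_n\}$. Then $\mathcal F(\sigma)$ is contained in an open ray.*

**Proof.** Take $x_0,x_1\in\mathcal F(\sigma)$ with $x_0\ne0_n$. Put $e_i=x_i/\|x_i\|$, with $e_1=0_n$ if $x_1=0_n$. If $e_0\ne e_1$, then $e_0'e_1<1$, and the linear function $h(x)=(e_0-e_1)'x$ satisfies $h(x_0)>0\ge h(x_1)$. Lemma 2.3 then contradicts lower hemicontinuity. So $e_1=e_0$ for every $x_1\in\mathcal F(\sigma)$. $\square$

Together with Lemmas 2.1 and 2.2 and Theorem 4.1(a), this contains [3, Proposition 4.5]. For finite systems the necessary condition is also sufficient. The rescaling in the next proof is taken from [3].

**Theorem 4.3** (Finite systems; [3, Proposition 4.12]). *Let $T$ be finite. Then $\mathcal F_b^R$ is lsc at $\sigma$ if and only if $\sigma$ satisfies SSC, or $\mathcal F(\sigma)$ is a singleton, or $\mathcal F(\sigma)$ is contained in an open ray. If $\sigma$ has no trivial inequality, the first alternative may be replaced by $\dim\mathcal F(\sigma)=n$.*

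**Proof.** The last sentence follows from Theorem 2.6, and necessity from Proposition 4.2. By Lemmas 2.1 and 2.2, it remains to prove lower semicontinuity when $\mathcal F(\sigma)$ lies in an open ray and is not a singleton.

Let $\bar x$ be the midpoint of two distinct feasible points. Such midpoints are dense in $\mathcal F(\sigma)$, so it suffices to approximate $\bar x$. A constraint active at $\bar x$ is active at both endpoints. These are distinct multiples of one vector, which forces $b_t=0$. Thus

$$\sup\{a_t'\bar x-b_t:\ b_t\ne0\}<0. \tag{4}$$

Let $\sigma_k\to\sigma$ in $\Theta_b$, with coefficients $a_t^k$ and solutions $y_k$. Since $0_n\notin\mathcal F(\sigma)$, some $b_s$ is negative, and so $y_k\neq0_n$. The points $z_k=\|\bar x\|\,y_k/\|y_k\|$ satisfy

$$(a_t^k)'z_k\le0\quad\text{whenever } b_t\le0. \tag{5}$$

Any cluster point $z$ of $(z_k)$ therefore satisfies $a_t'z\le0$ whenever $b_t\le0$. In view of (4), $\bar x+\varepsilon z\in\mathcal F(\sigma)$ for small $\varepsilon>0$. So $z$ is a multiple of $\bar x$, that is, $z=\pm\bar x$. The minus sign is excluded by $a_s'z\le0$ and $a_s'\bar x<0$. Hence $z_k\to\bar x$.

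By (5), $z_k$ satisfies the constraints of $\sigma_k$ with $b_t=0$. By (4), it satisfies the remaining ones for large $k$. $\square$

Finiteness was needed only to obtain (4) and to make it persist under small changes of $\bar x$ and $\sigma$. This leads to a criterion for bounded systems that is not in [3].

**Proposition 4.4** (Bounded systems). *Let $\sigma$ be bounded. Suppose that SSC fails and that $\mathcal F(\sigma)$ is not a singleton. Then $\mathcal F_b^R$ is lsc at $\sigma$ if and only if $\mathcal F(\sigma)$ is contained in an open ray and (4) holds at some $\bar x\in\mathcal F(\sigma)$.*

**Proof.** If (4) holds at one feasible point, then by convexity it holds on a dense subset of $\mathcal F(\sigma)$. Since $a$ is bounded, (4) persists under small changes of the point and of the system. The argument following (4) therefore applies unchanged and proves sufficiency.

Conversely, let $\mathcal F_b^R$ be lsc at $\sigma$. By Proposition 4.2, $\mathcal F(\sigma)$ lies in an open ray. Let $\bar x$ be the midpoint of two distinct feasible points, and suppose that (4) fails at $\bar x$. For $\varepsilon>0$, define $\sigma_\varepsilon\in\Theta_b$ by

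$$a_t^\varepsilon=a_t+\min\{\varepsilon,\ b_t-a_t'\bar x\}\,\frac{\bar x}{\|\bar x\|^2}.$$

This formula preserves boundedness and continuity. Moreover, $\bar x\in\mathcal F(\sigma_\varepsilon)$ and $\sigma_\varepsilon\to\sigma$ as $\varepsilon\searrow0$. As (4) fails, for each $\varepsilon$ there is an index $r$ with $(a_r^\varepsilon)'\bar x=b_r\ne0$.

Any solution $x$ of $\sigma_\varepsilon$ with $\bar x'x>0$ also solves $\sigma$. Hence $x=\lambda\bar x$ with $\lambda>0$ and $\lambda b_r\le b_r$. According to the sign of $b_r$, the set $\mathcal F(\sigma_\varepsilon)$ misses one of the two open sets

$$\{x:\ 0<\bar x'x<\|\bar x\|^2\},\qquad\{x:\ \bar x'x>\|\bar x\|^2\}.$$

Both meet $\mathcal F(\sigma)$, which contradicts lower semicontinuity. $\square$

**Example 4.5** (Condition (4) is not automatic). The bounded system in one variable

$$\sigma=\{-x\le-1;\ \ tx\le2t,\ t\in\,]0,1]\}$$

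has feasible set $[1,2]$, which lies in an open ray. Letting $t\searrow0$ shows that SSC fails and that (4) fails at every point. So $\mathcal F_b^R$ is not lsc at $\sigma$, and finiteness cannot be dropped from Theorem 4.3.
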